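\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{Th}{Theorem}
\newtheorem{Le}{Lemma}
\newtheorem{Co}{Corollary}
\newtheorem{Pro}{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\DN}{\mathscr{N}}
\newcommand{\RF}{\mathscr{R}_T}
\newcommand{\II}{\mathscr{I}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\one}{\bm{1}}
\newcommand{\tG}{\tilde{G}}
\newcommand{\tx}{\tilde{x}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}
\title{Inverse problem for the hypergraph heat equation:\\ identification of generic hypergraphs from one vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the heat equation governed by the set-valued hypergraph $p$-Laplacian, where an observer prescribes the temperature at one vertex and measures the heat flux there.
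The data are the Dirichlet-to-Neumann maps at this vertex on an arbitrarily short time interval, collected over all initial states.
The observer knows neither the number of vertices nor the initial state which produces a given map.
For every $p>1$, we prove that these data determine a connected hypergraph with generic weights, up to isomorphism, among all such hypergraphs.
For $p=2$ we also assume that the hyperedges with at least three vertices connect the hypergraph; for usual graphs the result is then false.
For $p\neq 2,3$ and arbitrary weights, the map of a single initial state determines the temperatures of all vertices, up to order, at every time.
In the appendix, we show that some assumption on the weights is needed to determine the hypergraph itself.
\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Definition and Background}

Let $G=(V,E,w)$ be a weighted hypergraph. Here $V=\{0,1,\ldots,n\}$ has $N=n+1\geq2$ elements, each hyperedge $e\in E$ is a subset of $V$ with $\#e\geq2$, and $w:E\to(0,\infty)$.
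We call $G$ a {\it usual graph} if $\#e=2$ for all $e$.
Throughout the paper, all hypergraphs are connected and $1<p<\infty$. For $x\in\R^V$, put
\[
f_e(x):=\max_{i\in e}x_i-\min_{i\in e}x_i,
\qquad
\varphi_{G,p}(x):=\frac1p\sum_{e\in E}w(e)f_e(x)^p .
\]
The {\it hypergraph $p$-Laplacian} is the subdifferential $\partial\varphi_{G,p}$ (see \cite{CLTZ,I-U,Yoshida}).
The set $\partial\varphi_{G,p}(x)$ consists of the vectors
\begin{equation}\label{sub}
\sum_{e\in E}w(e)f_e(x)^{p-1}(b_e^+-b_e^-),
\end{equation}
where $b_e^+$ and $b_e^-$ are probability vectors supported on the vertices at which $x|_e$ is maximal and minimal, respectively.
We write $\one_i$ for the unit vectors and $\one:=(1,\ldots,1)$.

Fukao, Ikeda and Uchida studied the heat equation for this operator when the temperature at some vertices is prescribed \cite{FIU1}, and then its optimal control \cite{FIU2}.
In \cite[Figure 2]{FIU2} they suggest that the reaction of a network to the control might reveal something of its structure, such as which parts lie far from the controlled vertices.
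We ask how much it reveals in the most restrictive situation, where only one vertex can be controlled or observed.

\subsection{Setting of Inverse Problem}

For a {\it control} $a\in W^{1,2}(0,T)$, let $I_{K_a(t)}$ be the indicator of $K_a(t):=\{x\in\R^V;\ x_0=a(t)\}$. Given $u\in\R^n$, consider
\begin{equation}\label{P}\tag{P}
\begin{cases}
~x'(t)+\partial\varphi_{G,p}(x(t))+\partial I_{K_a(t)}(x(t))\ni0,\quad t\in(0,T),\\
~x(0)=(a(0),u).
\end{cases}
\end{equation}
By \cite[Theorem 3.1]{FIU1}, this problem has a unique solution $x\in W^{1,2}(0,T;\R^V)$.
The inclusion means that $x_0=a$ and $x_i'=-\eta_i$ for $i\neq0$, with some $\eta(t)\in\partial\varphi_{G,p}(x(t))$.
Since $\eta\cdot\one=0$, the heat flux from the vertex $0$ into the network is
\[
\DN_{G,u}(a):=\eta_0=\frac{d}{dt}\sum_{i=1}^nx_i .
\]
We call $\DN_{G,u}:W^{1,2}(0,T)\to L^2(0,T)$ the {\it Dirichlet-to-Neumann map} and
\[
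\RF(G):=\{\DN_{G,u};\ u\in\R^n\}
\]
the {\it response family} of $G$. This is a set without labels: it records neither $n$ nor the state $u$ behind a map.

Let $\tG=(\tilde V,\tilde E,\tilde w)$ be a second hypergraph, possibly with a different number of vertices. Objects associated with it carry a tilde.
An {\it isomorphism} is a bijection $V\to\tilde V$ which fixes $0$ and preserves the hyperedges and their weights.
Our problem is whether $\RF(G)=\RF(\tG)$ implies that $G$ and $\tG$ are isomorphic.

\subsection{Main Results}

\begin{Th}\label{main}
Let $\RF(G)=\RF(\tG)$ for some $T>0$. Then $G$ and $\tG$ are isomorphic in each of the following cases.
\begin{itemize}
\item[{\rm(A)}] $p\neq2,3$, and distinct subsets of $E$ have distinct total weights. The weights of $\tG$ are arbitrary.
\item[{\rm(B)}] $p=3$, and the weights of each hypergraph are linearly independent over $\Q$.
\item[{\rm(C)}] $p=2$, the weights of each hypergraph are algebraically independent over $\Q$, and the hyperedges of $G$ with at least three vertices connect $V$.
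\end{itemize}
\end{Th}

For any $V$ and $E$, the conditions on the weights hold for almost every $w$. No relation between $w$ and $\tilde w$ is assumed.
The last condition in (C) holds for all connected $k$-uniform hypergraphs with $k\geq3$.
It cannot be dropped, since for the linear heat equation a generic complete graph with $N\geq4$ is not determined (Remark \ref{linear}).
Thus the set-valued operator carries information which a linear approximation, such as the clique expansion, can lose.

For every $p>1$ there are non-isomorphic hypergraphs on five vertices with the same response family (Proposition \ref{counter}).
Nevertheless, much can be recovered for arbitrary weights.

\begin{Th}\label{all}
Let $p\neq2,3$ and $T>0$, and let the weights be arbitrary.
\begin{itemize}
\item[{\rm(i)}] If $\DN_{G,u}=\DN_{\tG,\tilde u}$, then $N=\tilde N$, and $\tx(t)$ is a rearrangement of $x(t)$ for every common control and every $t\in[0,T]$.
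\item[{\rm(ii)}] If $\RF(G)=\RF(\tG)$, then $G$ and $\tG$ have the same first positive eigenvalue
$\min\{p\varphi_{G,p}(x);\ \|x\|=1,\ x\cdot\one=0\}$.
For each $k$, they also have the same minimal weight of a cut separating $k$ vertices from the rest.
\end{itemize}
\end{Th}

These are uniqueness theorems; we do not discuss stability.

The closest earlier results concern the linear graph Laplacian.
Bl\aa sten, Isozaki, Lassas and Lu \cite{BILL1,BILL2} determine an unknown weighted graph from spectral or heat data on a set of vertices which satisfies their Two-Points Condition. One observed vertex never satisfies this condition, except in trivial cases.
For nonlinear networks, identifiability is studied in \cite{VaH,ViH} when the underlying graph is known, and hypergraphs are reconstructed in \cite{DDDZ} from observations of all vertices.
That nonlinearity can help in an inverse problem is known for neural networks \cite{AS} and for wave equations \cite{KLU}.

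The difficulty peculiar to \eqref{P} is that a hyperedge acts only on its hottest and coldest vertices.
At a given time, most of the network may be disconnected from the observer.
Moreover, vertices can stick together in finite time, which destroys information.

In Section 2 we introduce the {\it active graph}, which is the part of the network currently connected to the observer.
In Section 3 we determine it for $p\neq2$ from one measurement with an irregular control.
In Section 4 we reach the other vertices by rapid heating and reconstruct the hypergraph.
Section 5 treats $p=2$. There the equation is piecewise linear, and we identify the vertices through the hyperplanes on which the Laplacian is set-valued.

\section{Active Graph and its Properties}

\subsection{Definition}

The {\it levels} of $x\in\R^V$ are the classes of vertices with equal values.
A level $r$ has a value $y_r$ and a {\it mass} $m_r$, which is its cardinality. The level of the vertex $0$ is also denoted by $0$.
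A value of mass one is called {\it simple}.

A hyperedge $e$ {\it joins} two distinct levels $r,s$ if $\{y_r,y_s\}=\{\min_ex,\max_ex\}$.
Let $W_{rs}$ be the total weight of such hyperedges, and put $W_{rr}:=0$.
This gives a weighted graph on the levels, as in \cite{CLTZ,IMTY}.
Its connected component containing $0$, together with the values, masses and weights, is the {\it active graph} $\Gamma_G(x)$.
Two active graphs are equal if they have the same values, with the same masses and weights attached to them.
Vertices in the levels of $\Gamma_G(x)$ are {\it active}, and the others are {\it hidden}.

A {\it chamber} is an open cone on which the coordinates are in a fixed strict order. We write $\psi(z):=|z|^{p-2}z$.

\begin{Le}\label{level}
Let $x$ solve \eqref{P}. For a.e.\ $t$, all vertices in a level $r$ of $x(t)$ have the same velocity $y_r'$, and
\begin{equation}\label{leveleq}
m_ry_r'=\sum_sW_{rs}\psi(y_s-y_r)+
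\begin{cases}
a'+\DN_{G,u}(a)&\text{if }r=0,\\ 0&\text{if }r\neq0.
\end{cases}
\end{equation}
\end{Le}

\begin{proof}
The derivative of $x_i-x_j$ vanishes a.e.\ on its zero set.
Sum the components of $x'+\eta=(a'+\eta_0)\one_0$ over a level and use \eqref{sub}.
\end{proof}

\subsection{Basic Properties}

For $x=(x_0,u)\in\R^V$ and $\tx=(\tx_0,\tilde u)\in\R^{\tilde V}$, we write $x\sim_\tau\tx$ if $x_0=\tx_0$ and $\DN_{G,u}=\DN_{\tG,\tilde u}$ on the time interval $(0,\tau)$.
We write $x\sim\tx$ if this holds for some $\tau>0$.
The first part of the next lemma is the usual comparison principle for nonlinear Dirichlet forms (cf.\ \cite{CG}).

\begin{Le}\label{comp}
\begin{itemize}
\item[{\rm(i)}] If $x,z$ solve \eqref{P} on $G$ with controls $a,b$, then
\[
\max_i(x_i-z_i)(t)\leq\max\Big\{\max_i(x_i-z_i)(0),\ \max_{[0,t]}(a-b)\Big\}.
\]
\item[{\rm(ii)}] The relation $\sim_\tau$ is closed. If $x,\tx$ are solutions with a common control and $x(0)\sim_\tau\tx(0)$, then $x(t)\sim_{\tau-t}\tx(t)$ for $t<\tau$.
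\end{itemize}
\end{Le}

\begin{proof}
(i) The numbers $f_e(x\vee z)$ and $f_e(x\wedge z)$ are at most $\max\{f_e(x),f_e(z)\}$, and their sum is at most $f_e(x)+f_e(z)$.
Since $s\mapsto s^p$ is convex and increasing,
\[
\varphi_{G,p}(x\vee z)+\varphi_{G,p}(x\wedge z)\leq\varphi_{G,p}(x)+\varphi_{G,p}(z).
\]
Hence $(\eta-\zeta)\cdot(x-z)_+\geq0$ for $\eta\in\partial\varphi_{G,p}(x)$ and $\zeta\in\partial\varphi_{G,p}(z)$.
Let $c$ be the right-hand side in (i). Then $z+c\one$ is a solution, and $(x-z-c\one)_+$ vanishes at the vertex $0$ on $[0,t]$.
Its norm is therefore nonincreasing there, and it is zero initially.

(ii) Equality of fluxes means equality of the increments of total heat. By (i), these increments are continuous in the initial state, so $\sim_\tau$ is closed.
To apply a new control $b$ after time $t$, connect $a(t)$ to $b(0)$ linearly on $[t,t+\varepsilon]$.
By (i) the solutions stay bounded, so the uncontrolled components move by $O(\varepsilon)$ on this interval. Now let $\varepsilon\to0$.
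\end{proof}

\subsection{Rough Controls}

We call $a\in C^1([0,T])$ {\it rough} if $\{t;\ a'(t)=g(t)\}$ is a null set for every Lipschitz function $g$.
This property is preserved when we restrict to a subinterval or add an affine function.
Solutions with a $C^1$ control are Lipschitz.

The first assertion below goes back to Jarn\'{\i}k \cite{Jarnik}.
The second is an elementary analogue of Norris' lemma (cf.\ \cite{FS,Norris}).
It lets one control do the work of many, like the universal inputs of \cite{Sussmann}.

\begin{Le}\label{rough}
Rough controls form a residual subset of $C^1([0,T])$.
Let $a$ be rough, and let $\alpha,\beta$ be locally Lipschitz on an open set containing a measurable set $A$.
If $\alpha+a'\beta=0$ a.e.\ on $A$, then $\alpha=\beta=0$ a.e.\ on $A$.
\end{Le}

\begin{proof}
Let $F_k\subset C([0,T])$ consist of the functions which agree with some $k$-Lipschitz function on a set of measure at least $1/k$.
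This set is closed: use the Ascoli--Arzel\`a theorem and take the upper limit of the coincidence sets.
It contains no piecewise linear function all of whose slopes exceed $k$ in absolute value, so it is nowhere dense. This proves the first assertion.
For the second, note that $-\alpha/\beta$ is locally Lipschitz where $\beta\neq0$.
\end{proof}

We call the pair $(G,\tG)$ {\it rigid} if, on any time interval and for any rough $a$ and any $u,\tilde u$,
\begin{equation}\label{rigid}
\DN_{G,u}(a)=\DN_{\tG,\tilde u}(a)
\quad\Longrightarrow\quad
\Gamma_G(x(t))=\Gamma_{\tG}(\tx(t))\ \text{ for a.e. }t .
\end{equation}

\section{Determination of Active Graph by One Measurement}

We use Lie brackets as in nonlinear observability theory \cite{HK}.
Thanks to Lemma \ref{rough}, this can be done on a merely measurable set of times. We therefore need no information on how often the order of the vertices changes.

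\begin{Th}\label{one}
If $p\neq2,3$, every pair $(G,\tG)$ is rigid. The pair is also rigid under condition {\rm(B)}.
\end{Th}

\begin{proof}
Assume the left-hand side of \eqref{rigid}.

{\it Step 1.}
Divide $(0,T)$ into finitely many measurable sets, on each of which all equalities and inequalities among the numbers $x_i(t),\tx_j(t)$ are fixed.
Let $A$ be one of them, of positive measure.
Index the joint levels of $x$ and $\tx$ by a set $I\ni0$, and choose a vertex in each, taking the vertex $0$ in the level $0$.
This gives a Lipschitz curve $y:[0,T]\to\R^I$ with $y_0=a$, which lies in one chamber $\Omega$ for $t\in A$.
A level absent from one hypergraph is given mass and weights zero there. Put
\[
\Psi_r(y):=\sum_sW_{rs}\psi(y_s-y_r),\qquad
\tilde\Psi_r(y):=\sum_s\tilde W_{rs}\psi(y_s-y_r).
\]
By Lemma \ref{level}, a.e.\ on $A$ we have
\begin{equation}\label{three}
m_ry_r'=\Psi_r,\quad\tilde m_ry_r'=\tilde\Psi_r\quad(r\neq0),
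\qquad(m_0-\tilde m_0)a'=\Psi_0-\tilde\Psi_0 .
\end{equation}
Thus the velocity of $y$ on $A$ is $F+a'\partial_0$, where
\[
F:=\sum_{r\neq0}\sum_sc_{rs}\psi(y_s-y_r)\,\partial_r,
\qquad c_{rs}:=\frac{W_{rs}+\tilde W_{rs}}{m_r+\tilde m_r}.
\]

Let $\II\subset C^\infty(\Omega)$ be the ideal of functions which vanish at $y(t)$ for a.e.\ $t\in A$. It contains no function without zeros.
Let $\LL$ be the set of smooth vector fields $X$ with $X\II\subset\II$. This is a Lie algebra and a $C^\infty(\Omega)$-module.
For $\Phi\in\II$, differentiation gives $F\Phi+a'\partial_0\Phi=0$ a.e.\ on $A$.
Hence $F,\partial_0\in\LL$ by Lemma \ref{rough}.

{\it Step 2.}
Call a level $s$ {\it matched} if $\partial_s\in\LL$ and $m_s=\tilde m_s$.
The level $0$ is matched by \eqref{three} and Lemma \ref{rough}.
Let $s$ be matched. Then $\Psi_s-\tilde\Psi_s\in\II$.
For $j\neq0,s$, we apply $\partial_s$ to $\tilde m_j\Psi_j-m_j\tilde\Psi_j\in\II$ and get
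\begin{equation}\label{ratio}
\tilde m_jW_{js}=m_j\tilde W_{js}.
\end{equation}
Let $J:=\{j\neq0,s;\ c_{js}>0\}$. We claim that
\begin{equation}\label{claim}
\partial_j\in\LL\qquad\text{for all }j\in J .
\end{equation}
Granting this, apply $\partial_j$ with $j\in J\cup\{0\}$, $j\neq s$, to $\Psi_s-\tilde\Psi_s$. We obtain $W_{sj}=\tilde W_{sj}$ for all $j$.
By \eqref{ratio}, every $j\in J$ is then matched.
Induction on the distance from $0$ shows that the two active graphs coincide on $A$.

{\it Step 3.}
It remains to prove \eqref{claim}. Put $z_r:=y_r-y_s$.
Let $F^s\in\LL$ be $F$ with its $s$-component removed. Computing $(\ad\partial_s)^kF^s$, we find
\begin{equation}\label{derivs}
(p-1)\cdots(p-k)\sum_{j\in J}c_{js}|z_j|^{p-2}z_j^{1-k}\,\partial_j\in\LL\qquad(k\geq1).
\end{equation}
The $z_j$, $j\in J$, are distinct and nonzero on $\Omega$.
If $p$ is not an integer, \eqref{claim} follows by inverting a Vandermonde matrix.

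Let $p\geq3$ be an integer and put $\beta_j:=c_{js}(\sgn z_j)^p\neq0$.
By \eqref{derivs}, $Y_k:=\sum_{j\in J}\beta_jz_j^k\partial_j\in\LL$ for $0\leq k\leq p-2$. Moreover,
\[
(\ad Y_1)^lY_k=(k-1)^l\sum_{j\in J}\beta_j^{l+1}z_j^k\partial_j .
\]
Let $C\subset J$ be a maximal set on which $\beta_j$ is constant, and put $Z_k:=\sum_{j\in C}z_j^k\partial_j$.
By interpolation, $Z_k\in\LL$ for $0\leq k\leq p-2$, $k\neq1$. Note that $[Z_k,Z_l]=(l-k)Z_{k+l-1}$.
We show that $\partial_j\in\LL$ for $j\in C$.

{\it Case $p\geq5$.} The fields $Z_0,Z_2,Z_3$ generate all $Z_k$, and we invert a Vandermonde matrix again.

{\it Case $p=4$.} Here $Z_0,Z_1,Z_2\in\LL$.
The polynomial field $F^s$ is a finite sum of eigenvectors of $\ad Z_1$ with distinct eigenvalues, and each of them belongs to $\LL$. The one with eigenvalue $2$ is
\[
X=\sum_{j\in C}\Big(-d_jz_j^3+\sum_{k\in C}c_{jk}(z_k-z_j)^3\Big)\partial_j
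-3\sum_{l\notin C\cup\{0,s\}}\ \sum_{k\in C}c_{lk}z_lz_k^2\,\partial_l ,
\]
where $d_j:=\sum_{l\notin C}c_{jl}\geq c_{js}>0$.
The flow of $Z_2$ is $z_j\mapsto z_j/\rho_j$ for $j\in C$, with $\rho_j:=1-\tau z_j$. The pullback of $X$ by this flow is
\[
X(\tau)=\sum_{j\in C}\Big(-\frac{d_jz_j^3}{\rho_j}+\sum_{k\in C}\frac{c_{jk}(z_k-z_j)^3}{\rho_j\rho_k^3}\Big)\partial_j
-3\sum_{l\notin C\cup\{0,s\}}\ \sum_{k\in C}\frac{c_{lk}z_lz_k^2}{\rho_k^2}\,\partial_l .
\]
Its Taylor coefficients $(\ad Z_2)^kX/k!$ belong to $\LL$. Hence so do the coefficients of $X(\tau)\prod_{k\in C}\rho_k^3$, which is a polynomial in $\tau$.
Since the poles $1/z_k$ are distinct, the residues of $X(\tau)$ are $C^\infty(\Omega)$-linear combinations of these coefficients.
For $j\neq k$, the function $(z_k-z_j)^3/(\rho_j\rho_k^3)$ has residues $z_j^2$ at $1/z_j$ and $-z_j^2$ at $1/z_k$. Therefore
\[
\operatorname*{Res}_{\tau=1/z_k}X(\tau)=\sum_{j\in C}M_{jk}z_j^2\partial_j\in\LL ,
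\]
where $M_{jj}:=d_j+\sum_{k\in C}c_{jk}$ and $M_{jk}:=-c_{jk}$ for $j\neq k$.
The matrix $M$ is strictly diagonally dominant, so $\partial_j\in\LL$ for all $j\in C$.

{\it Case $p=3$, under {\rm(B)}.} By \eqref{ratio}, $c_{js}=W_{js}/m_j$ whenever $m_j>0$.
By linear independence, these positive numbers are distinct. The same holds for $\tG$.
So either $C$ is a single level, in which case $Z_0\in\LL$ is the assertion, or $C=\{j,k\}$ with $\tilde m_j=m_k=0$.
In the latter case $z_j$ and $z_k$ have the same sign, and applying $Z_0$ to $\Psi_s-\tilde\Psi_s$ gives $W_{sj}z_j-\tilde W_{sk}z_k\in\II$.
A second application gives $W_{sj}=\tilde W_{sk}$. Then $z_j-z_k\in\II$, which is impossible.
\end{proof}

\begin{Co}
Let $p\neq2,3$, and let $G,\tG$ be usual graphs with arbitrary weights.
Suppose that $\DN_{G,u}(a)=\DN_{\tG,\tilde u}(a)$ for one rough control $a$, and that the entries of $(a(0),u)$ are distinct.
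Then there is an isomorphism from $G$ to $\tG$ which carries $u$ to $\tilde u$.
\end{Co}

\begin{proof}
In a connected usual graph all vertices are active. Apply \eqref{rigid} along a sequence of times tending to $0$.
\end{proof}

\section{From Active Graph to the Whole Hypergraph}

In this section $p>1$ is arbitrary.

\subsection{Detection of Hidden Vertices}

Let $\mu(x):=\sum_{i\in V}\delta_{x_i}$ be the distribution of $x$.
The idea is that rapid heating sweeps all vertices to infinity, while hidden vertices move only at bounded speed.

\begin{Pro}\label{probe}
If $(G,\tG)$ is rigid and $x^*\sim\tx^*$, then $\mu(x^*)=\mu(\tx^*)$.
\end{Pro}

\begin{proof}
Fix a small $\tau>0$. For $\lambda>0$, take a rough control on $[0,\tau]$ with $a(0)=x_0^*$ and $a'\geq\lambda$.
Let $x,\tx$ be the solutions starting from $x^*,\tx^*$.

The solution $z$ with the constant control $x_0^*$ and $z(0)=x^*$ has speed at most some $\kappa$, which is independent of $\lambda$ and $\tau$.
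By Lemma \ref{comp}, $x\geq z$, and so $x(0)-x(\varepsilon)\leq\kappa\varepsilon\one$.
Comparing $x$ with $x(\cdot+\varepsilon)$, we obtain
\begin{equation}\label{lower}
x_i'\geq-\kappa\qquad(i\in V).
\end{equation}
By \eqref{leveleq}, the velocities of the hidden vertices have sum zero. Hence
\begin{equation}\label{slow}
\sum_{i\text{ hidden}}|x_i'(t)|\leq2N\kappa\qquad\text{for a.e. }t .
\end{equation}

We next show that all $x_i(\tau)$ tend to $+\infty$ along a sequence $\lambda\to\infty$.
Let $t_k:=k\tau/N$ for $1\leq k\leq N$. Pass to a sequence along which each $x_i(t_k)$ either stays bounded or tends to $+\infty$, and let $S_k$ be the set of those $i$ for which it stays bounded.
By \eqref{lower}, $V\setminus\{0\}\supset S_1\supset\cdots\supset S_N$.
If $S_N\neq\emptyset$, then $S_k=S_{k+1}=:S\neq\emptyset$ for some $k$.
On $[t_k,t_{k+1}]$, the values in $S$ are then uniformly bounded, and the others tend to $+\infty$ uniformly. Since $G$ is connected,
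\[
\frac{d}{dt}\sum_{i\in S}x_i=\sum_{e\cap S\neq\emptyset,\ e\not\subset S}w(e)f_e(x)^{p-1}\to\infty
\]
uniformly on this interval, which is a contradiction. The same arguments apply to $\tx$, along a further subsequence.

For $g\in C_c^1(\R)$, put $D(t):=\sum_ig(x_i(t))-\sum_jg(\tx_j(t))$.
By \eqref{rigid} and \eqref{leveleq}, the contributions of the active vertices to $D'$ cancel.
By \eqref{slow}, $|D'|\leq c$ with $c$ independent of $\lambda$ and $\tau$.
Since $D(\tau)=0$ for some large $\lambda$, we get $|D(0)|\leq c\tau$. Let $\tau\to0$.
\end{proof}

\subsection{Reconstruction of Hyperedges}

A linear order of $V$ defines a chamber. On it, $W_{ij}$ is the total weight of the hyperedges whose end vertices are $i$ and $j$.

\begin{Le}\label{deck}
Let $(G,\tG)$ be rigid and $\RF(G)=\RF(\tG)$.
For each order of $V$ there is an order of $\tilde V$ such that the increasing bijection $\pi:V\to\tilde V$ fixes $0$ and satisfies $W_{ij}=\tilde W_{\pi(i)\pi(j)}$ for all $i,j$.
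The same holds with $G$ and $\tG$ interchanged.
\end{Le}

\begin{proof}
For $x$ in the given chamber, choose $\tx\sim_Tx$.
By Proposition \ref{probe}, $x=\tx\circ\pi$ for a bijection $\pi$ fixing $0$.
Apply the constant control. By Lemma \ref{comp}(ii) and Proposition \ref{probe}, $x(t)=\tx(t)\circ\pi$ for small $t$. Comparing the initial velocities, we get
\[
\sum_j\big(W_{ij}-\tilde W_{\pi(i)\pi(j)}\big)\psi(x_j-x_i)=0\qquad(i\neq0).
\]
For some $\pi$, these identities hold on a set of positive measure. By analyticity they hold on the whole chamber, and we differentiate in $x_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
The pair is rigid by Theorem \ref{one}. Part (i) follows from Lemma \ref{comp}(ii), Proposition \ref{probe} and continuity at $t=T$.
By Lemma \ref{deck} and continuity, the set of pairs $(\mu(x),\varphi_{G,p}(x))$ is the same for both hypergraphs.
This gives (ii), because the value of $p\varphi_{G,p}$ at the indicator vector of a set is the weight of the corresponding cut.
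\end{proof}

\begin{Pro}\label{recon}
Let $(G,\tG)$ be rigid and $\RF(G)=\RF(\tG)$.
If distinct subsets of $E$ have distinct total weights, then $G$ and $\tG$ are isomorphic.
\end{Pro}

\begin{proof}
Put $\sigma(A):=\sum_{e\subset A}w(e)$ and define $\tilde\sigma$ likewise.
If $A$ is an interval of an order, then $\sigma(A)=\sum_{\{i,j\}\subset A}W_{ij}$.
Thus $\sigma(A)=\tilde\sigma(\pi A)$ for the intervals of two orders related as in Lemma \ref{deck}.

Every $B\subset\tilde V$ is an interval of some order. So $\tilde\sigma(B)$ is the total weight of a unique set $\mathcal E(B)\subset E$.
By uniqueness, $\mathcal E(\pi A)=\{e;\ e\subset A\}$ for all $\pi$ and $A$ as above. In particular, $\mathcal E(\tilde V)=E$.
Any two sets $B_1,B_2$ and their intersection are intervals of one order: list $B_1\setminus B_2$, then $B_1\cap B_2$, then $B_2\setminus B_1$. Hence
\[
\mathcal E(B_1\cap B_2)=\mathcal E(B_1)\cap\mathcal E(B_2).
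\]
Consequently, for each $e\in E$ there is a set $\hat e\subset\tilde V$ such that $e\in\mathcal E(B)$ if and only if $\hat e\subset B$. This gives
\begin{equation}\label{sigma}
\tilde\sigma(B)=\sum_{e\in E,\ \hat e\subset B}w(e).
\end{equation}

Put $e_0:=\{0\}$ and $\hat e_0:=\{0\}$, and let $\mathcal F\subset E\cup\{e_0\}$.
Choose an order in which $A=\bigcup_{e\in\mathcal F}e$ is an interval. Then $\pi A$ contains $B=\bigcup_{e\in\mathcal F}\hat e$.
Starting instead from an order in which $B$ is an interval, we get a bijection $\pi'$ with $\pi'A\subset B$. Hence $\#A=\#B$.
By inclusion--exclusion, corresponding cells in the Venn diagrams of the families $(e)$ and $(\hat e)$ have the same cardinality.
So there is a bijection $V\to\tilde V$ which fixes $0$ and maps each $e$ onto $\hat e$.
By \eqref{sigma} and M\"obius inversion, it is an isomorphism.
\end{proof}

Theorem \ref{one} and Proposition \ref{recon} prove Theorem \ref{main} in cases (A) and (B).

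\section{The Quadratic Case}

Throughout this section, $p=2$ and the weights of each hypergraph are algebraically independent over $\Q$.

\subsection{Determination up to Isometry}

The {\it type} $H$ of a state is its active graph with the values forgotten. We still remember which pair of its levels, if any, each hyperedge joins.
On the space $\R^H$ of functions on these levels, put
\[
\langle y,z\rangle:=\sum_rm_ry_rz_r,\qquad(Ly)_r:=\frac1{m_r}\sum_sW_{rs}(y_r-y_s).
\]
The operator $L$ is self-adjoint. The numbers $\langle L^k\one_0,\one_0\rangle$, $k\geq0$, are the {\it moments} of $H$.

\begin{Le}\label{cyclic}
For every type, $\one_0$ is a cyclic vector of $L$.
If two types $H,\tilde H$ have the same moments, there is a unique unitary map $U:\R^H\to\R^{\tilde H}$ with $U\one_0=\one_0$ and $UL=\tilde LU$.
It satisfies $U\one=\one$. In particular, $H$ and $\tilde H$ have the same number of levels and the same total mass.
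\end{Le}

\begin{proof}
Cyclicity is the nonvanishing of a polynomial, with rational coefficients, in the nonzero $W_{rs}$.
These are sums of weights over disjoint sets, so they are algebraically independent.
It thus suffices to find one choice of weights, supported on a spanning tree, for which no eigenvector vanishes at $0$.

Start from the level $0$ and attach the leaves one at a time, each with a small weight $\varepsilon$.
A unit eigenvector which vanishes at $0$ is nonconstant, hence orthogonal to $\one$.
If such vectors existed for arbitrarily small $\varepsilon$, a limit of them would vanish on the previous tree by induction. Being orthogonal to $\one$, it would vanish at the new leaf too, which is absurd.

Now define $U$ by $UL^k\one_0:=\tilde L^k\one_0$.
Then $U\one=\one$, because $\langle\one,L^k\one_0\rangle$ equals $m_0=\tilde m_0$ for $k=0$ and vanishes for $k\geq1$.
\end{proof}

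\begin{Le}\label{moments}
Let $a$ be rough and $\DN_{G,u}(a)=\DN_{\tG,\tilde u}(a)$.
For a.e.\ $t$, the types of $x(t)$ and $\tx(t)$ have the same moments, and $U$ maps the vector $y$ of active values of $x(t)$ to the corresponding vector $\tilde y$.
\end{Le}

\begin{proof}
Work on a set $A$ as in the proof of Theorem \ref{one}. As there, $m_0=\tilde m_0$.
By \eqref{leveleq}, $y'=-Ly+b\one_0$ and $\tilde y'=-\tilde L\tilde y+b\one_0$ a.e.\ on $A$, with the same function $b=a'+(Ly)_0$.
Let $\Delta_k:=(L^ky)_0-(\tilde L^k\tilde y)_0$, so that $\Delta_0=0$. If $\Delta_k=0$ a.e.\ on $A$, then
\[
0=\Delta_k'=-\Delta_{k+1}+b\,\big((L^k\one_0)_0-(\tilde L^k\one_0)_0\big)\qquad\text{a.e. on }A .
\]
By Lemma \ref{rough}, the $k$-th moments agree and $\Delta_{k+1}=0$ a.e.\ on $A$.
By induction this holds for all $k$, and cyclicity gives $Uy=\tilde y$.
\end{proof}

We have to decide when $U$ merely relabels the levels.
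Define functionals on $\R^H$ by $\ev_r(y):=y_r$ and $\ell_\alpha(y):=(Uy)_\alpha$. Each family is an orthogonal basis of the dual space.
Call a level $r$ {\it identified} if $\ev_r=\ell_\alpha$ for some $\alpha$. The level $0$ is identified. For $s\neq r$, we have the rule
\begin{equation}\label{rule}
r\text{ is identified and }\ev_s-\ev_r=c(\ell_\alpha-\ell_\beta)
\ \Longrightarrow\ s\text{ is identified}.
\end{equation}
Indeed, take the inner product with $\ev_r$. It shows that $\ev_r$ is one of $\ell_\alpha,\ell_\beta$, say $\ell_\beta$, and then that $c=1$.
If all levels are identified, $U$ is a relabeling, and it preserves masses and weights.

\begin{Le}\label{same}
Suppose that $G$ and $\tG$ have the same set of weights, and identify hyperedges of equal weight.
If a type of $G$ and a type of $\tG$ have the same moments, then $U$ is a relabeling under which each hyperedge joins the same pair of levels, or none, in both types.
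In particular, $(G,\tG)$ is rigid.
\end{Le}

\begin{proof}
The moments are rational polynomials in the weights, so they agree as polynomials.
Let $v_\zeta:=(\zeta+L)^{-1}\one_0$ for $\zeta>0$. These vectors span $\R^H$, and $Uv_\zeta=\tilde v_\zeta$.
The derivative of $\langle v_\zeta,\one_0\rangle$ with respect to $w(e)$ is $-((\ev_r-\ev_s)v_\zeta)^2$ if $e$ joins the levels $r,s$ of $H$, and zero otherwise.
In the first case it is not identically zero. Hence $e$ also joins two levels $\alpha,\beta$ of $\tilde H$, and conversely.
Comparing the rational functions of $\zeta$, we get $\ev_r-\ev_s=\pm(\ell_\alpha-\ell_\beta)$.
Since $H$ is connected, \eqref{rule} identifies all levels. Rigidity follows from Lemma \ref{moments}.
\end{proof}

Lemma \ref{same} applies to the pairs $(G,G)$ and $(\tG,\tG)$. Our remaining task is to show that it applies to $(G,\tG)$.

\subsection{Singular Hyperplanes}

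A state or a type is called {\it regular} if all masses in its active graph equal one.
Whether a vertex with a simple value is extremal in a hyperedge does not change under small perturbations. This has two consequences.
\begin{itemize}
\item[(R1)] Near a regular state, the set of active vertices and the type are constant. The energy there is $\frac12\langle Ly,y\rangle$ plus the energy of the remaining hyperedges restricted to the hidden vertices.
\item[(R2)] If regular states converge to $z$, and their active values converge to simple values of $z$, then $z$ is regular.
\end{itemize}

\begin{Pro}\label{walls}
Assume {\rm(C)} and $\RF(G)=\RF(\tG)$.
Then every regular type of either hypergraph is isomorphic, as a weighted graph, to a regular type of the other.
\end{Pro}

\begin{proof}
{\it Step 1: partners.}
Call $\tx$ a {\it partner} of $x\in\R^V$ if $x\sim\tx$.
Since $(\tG,\tG)$ is rigid, Proposition \ref{probe} shows that all partners of $x$ have the same distribution, which we denote by $\Theta(x)$.

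Let $x^k\to x$ and choose $\tx^k\sim_Tx^k$. Then $(\tx^k)$ is bounded.
Otherwise, we divide by $\|\tx^k\|$ and use the homogeneity of \eqref{P} and Lemma \ref{comp}(ii) to find a partner $\tilde v\neq0$ of $0$.
Then $2\tilde v$ is another partner of $0$ with a different distribution, which is impossible.
The limit points of $(\tx^k)$ are partners of $x$, so $\Theta$ is continuous.

If one partner of $x$ is regular, then all are, with the same active graph.
Indeed, apply a rough control to two partners. By rigidity, their active graphs agree at times tending to $0$. Since the partners have the same simple values, (R2) and (R1) apply.
Let $O$ be the set of states with regular partners. It is open by (R1) and the preceding paragraph.

{\it Step 2: splitting of $\Theta$.}
Fix a chamber $\Omega\subset\R^V$, with type $H$ and set of active vertices $S$.
Take a rough function $b$ with $b(0)=0$, and apply the control $x_0+b$ to $x\in\Omega$ and to a partner.
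By Lemmas \ref{cyclic} and \ref{moments}, for a.e.\ small $t$ the state $\tx(t)$ is regular, and its type has the moments of $H$.
By Lemma \ref{same} for $(\tG,\tG)$, this type $\tilde H$ depends only on $H$. The active values of $\tx(t)$ are $\ell_\alpha(x_S(t))$.
Such points $x(t)$ are dense in $\Omega$, so by continuity
\[
\Theta(x)=\sum_\alpha\delta_{\ell_\alpha(x_S)}+\nu(x)\qquad(x\in\overline\Omega),
\]
where $\nu(x)$ is a sum of unit masses depending continuously on $x$.
By Step 1, (R1) and (R2), for $x\in\overline\Omega$ we have
\begin{equation}\label{O}
x\in O\iff\text{all }\ell_\alpha(x_S)\text{ have mass one in }\Theta(x).
\end{equation}
In this case the partners have type $\tilde H$ and active values $\ell_\alpha(x_S)$.
Locally and for small $t$, the map $x\mapsto x(t)$ is affine and close to the identity. Hence $\Omega\setminus O$ is a null set by Fubini's theorem.

We claim that {\it $\nu(x)$ does not depend on $x_S$ in $\overline\Omega$}.
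Fix $x^*\in\Omega$. Solve backward inside $\Omega$ for a short time $\tau<T$ with the constant control, and take a state related by $\sim_T$ to the resulting initial state.
By Lemma \ref{cyclic} and Kalman's criterion, the system $y'=-Ly+h\one_0$ with input $h$ is controllable.
Taking $a=y_0$, we obtain controls which depend affinely on a small parameter $\theta\in\R^S$, are constant for $\theta=0$, and satisfy $x_S(\tau)=x_S^*+\theta$. They do not affect the hidden part of $x$.
By Lemma \ref{comp}, the partner $\tx(\tau)$ is Lipschitz in $\theta$.
Thus, for smooth $g$, the function $\int g\,d\nu$ is locally Lipschitz in $x_S$.

If $x^*\in O$, we can keep all these trajectories in $O$. The partner trajectories are then regular, and by (R1) their hidden parts solve one and the same Cauchy problem.
So $\nu$ is locally independent of $x_S$ on $\Omega\cap O$.
On almost every slice of $\Omega$ with fixed hidden part, $\int g\,d\nu$ therefore has zero gradient a.e. The slices are convex, and the claim follows by continuity.

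{\it Step 3: singularities are visible.}
Let $P\supset\Omega$ be the open cone on which every hyperedge with at least three vertices has the same unique highest and lowest vertices as on $\Omega$.
All chambers in $P$ have the same $S$, $H$ and $\ell_\alpha$.
Each facet of $P$ lies in a hyperplane $\{x_i=x_j\}$.
By (C), the largest subspace contained in $\overline P$ is $\R\one$. Hence the pairs $\{i,j\}$ given by the facets connect $V$.

Take a facet with $i\in S$, and a point $z$ on it at which $z_i=z_j$ is the only tie.
Replacing $\Omega$ by another chamber in $P$, we may assume $z\in\overline\Omega$.
Some hyperedge $e\ni i,j$ has $f_e(z)>0$ and has $z_i$ as an extreme value. We take it to be the maximum; the other case is symmetric. We show that $z\notin O$.

Suppose that $z\in O$. Let $\eta^\pm$ be the limits of $\nabla\varphi_{G,2}$ at $z$ from the sides $\pm(x_i-x_j)>0$. By \eqref{sub},
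\[
\eta^+-\eta^-=\gamma(\one_i-\one_j),\qquad\gamma\geq w(e)f_e(z)>0 .
\]
Take a rough control with $a(t_0)=z_0$ at an interior time $t_0$.
The linear equations on the two sides assign values $v^+<v^-$ to $(x_i-x_j)'$ at $(t_0,z)$. So $v^+<0$ or $v^->0$.
Solving the corresponding equation backward, we obtain a solution which reaches $z$ at time $t_0$, and for which
\begin{equation}\label{transv}
x_i-x_j\text{ has a nonzero left derivative at }t_0 .
\end{equation}
Continue this solution beyond $t_0$, and take a partner trajectory which starts shortly before $t_0$.
Near $t_0$ the latter is regular of type $\tilde H$. So its vector $\tilde y$ of active values is $C^1$, and the common flux is continuous.
Therefore $\sum_{k\in V}x_k$ is $C^1$. The $x_k$ with $k\neq i,j$ have simple values and are $C^1$ as well. Hence $x_i+x_j$ is $C^1$.

By Lemma \ref{moments}, and by Lemma \ref{same} for $(G,G)$, the type of $x(t)$ is $H$ for a.e.\ $t$ near $t_0$.
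Its active values form the $C^1$ curve $y=U^{-1}\tilde y$, and $y(t_0)=z_S$.
If $e$ joins two levels of $H$, then $\max\{x_i,x_j\}=\max_ex$ is a fixed component of $y$.
If not, then $\max_ex$ is not an active value. The active value $y_i$, which is close to $z_i$, must then be $\min\{x_i,x_j\}$.
In both cases $|x_i-x_j|$ is $C^1$ near $t_0$. It has a minimum at $t_0$, which contradicts \eqref{transv}.

{\it Step 4: conclusion.}
Vary $z$ slightly in the facet, keeping its hidden part fixed. Then $\nu(z)$ is fixed.
The vector $z_S$ fills an open subset of a hyperplane $\Pi\subset\R^S$, namely $\{y_i=y_j\}$ if $j\in S$, and $\{y_i=z_j\}$ if $j\notin S$.
By \eqref{O} and Step 3, this subset is covered by finitely many hyperplanes of the forms $\{\ell_\alpha=\ell_\beta\}$ and $\{\ell_\alpha=\text{const}\}$.
So $\Pi$ is one of them. Since $\ell_\alpha(\one)=1$ for all $\alpha$, we conclude that
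\[
\ev_i-\ev_j=c(\ell_\alpha-\ell_\beta)\quad\text{if }j\in S,
\qquad\ev_i=\ell_\alpha\quad\text{if }j\notin S .
\]
From any vertex of $S$, follow a path of facet pairs toward $0$ until it reaches $0$ or is about to leave $S$.
The last vertex is identified, and by \eqref{rule} so is the first. Thus $U$ is a relabeling.

By (R1), every regular type of $G$ is the type of a chamber, so the assertion holds for $G$.
Conversely, take a regular state of $\tG$ and a state of $G$ related to it by $\sim_T$, and apply a rough control.
By Lemmas \ref{cyclic} and \ref{moments}, the given type has the moments of a regular type $H$ of $G$. It is therefore the type $\tilde H$ treated above.
\end{proof}

\subsection{Identification of Weights}

\begin{Le}\label{weights}
Assume {\rm(C)} and $\RF(G)=\RF(\tG)$. Then $G$ and $\tG$ have the same set of weights.
\end{Le}

\begin{proof}
{\it Step 1.}
Fix $e\in E$. Let $d$ be the distance from $0$ to $e$, counted in hyperedges, and let $e^0$ be the set of vertices of $e$ at distance $d$.
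We claim that {\it every order of $e$ extends to an order of $V$ in which $e$ is an interval and the lowest vertex of $e^0$ is active}.

This is clear for $d=0$. Otherwise take a shortest path $0=v_0,\ldots,v_d$ to that vertex, with $v_{k-1},v_k\in e_k$.
Put $v_{d-1},v_{d-3},\ldots$ at the top and $v_{d-2},v_{d-4},\ldots$ at the bottom. Put $e$ immediately above the bottom group.
No $e_k$ contains a third vertex of the path, and $e_d\cap e\subset e^0$.
So the end vertices of $e_k$ are $v_{k-1}$ and $v_k$, which proves the claim.
Below, we specify only the beginning of an order of $e$, from the lowest vertex upward, and extend it in this way.

{\it Step 2.}
By Proposition \ref{walls}, in each order the weights $W_{ij}$ of the pairs with an active end are sums of weights of $\tG$ over pairwise disjoint sets.
Fix $v\in e^0$. If $v\in A\subset e$, take an order which starts with $v$ and has $A$ as an initial segment. Then
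\begin{equation}\label{star}
\sum_{f\in E,\ v\in f\subset A}w(f)=\sum_{j\in A}W_{vj}.
\end{equation}
By M\"obius inversion, $w(e)$ is an integer combination of the weights of $\tG$. This holds for every hyperedge of $G$.

Fix one weight of $\tG$, and let $\chi(f)$ be its coefficient in $w(f)$. Call its coefficient in $W_{ij}$ the {\it charge} of the pair $\{i,j\}$. In each order,
\begin{equation}\label{charge}
\begin{gathered}
\text{all pairs with an active end have charge $0$,}\\
\text{except at most one, which has charge $1$.}
\end{gathered}
\end{equation}
Write $\chi[B;A]:=\sum_{B\subset f\subset A}\chi(f)$, and put $h(A):=\chi[\{v\};A]$ for $v\in A\subset e$.
By \eqref{star} and \eqref{charge}, $h$ is nondecreasing and takes values in $\{0,1\}$.

{\it Step 3.}
We show that $h$ is supermodular. Otherwise there are a set $C\ni v$ and distinct $i,j\in e\setminus C$ with $h(C)=0$ and $h(C\cup\{i\})=h(C\cup\{j\})=1$.
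Put $A:=C\cup\{i,j\}$ and $C':=C\setminus\{v\}$. Then $\chi[\{v,i,j\};A]=-1$.
In particular, some hyperedge contained in $A$ contains $v$ and $j$. So $j$ is active in the first two of the following three orders.

In the order $(v,C',i,j)$, the pair $\{v,i\}$ has charge $1$. So all pairs at $j$ have charge $0$, and $\chi[\{j\};A]=0$.

In the order $(v,i,C',j)$, the pairs in $A$ at $j$ have nonnegative charges with sum $\chi[\{j\};A]=0$.
The pair $\{i,j\}$ thus gives $\chi[\{i,j\};A\setminus\{v\}]=0$. Hence $\chi[\{i,j\};A]=-1$.

In the order $(i,v,C',j)$, the pair $\{i,j\}$ therefore has charge $-1$.
If $i\in e^0$, then $i$ is active. If not, then $v$ is active, and so is $j$, because $\{v,j\}$ has charge $h(C\cup\{j\})-h(C)=1$.
In both cases \eqref{charge} is violated.

{\it Step 4.}
By supermodularity, the sets with $h=1$ are closed under intersection.
So $h$ is either zero or the indicator of the supersets of one set. By M\"obius inversion, $\chi(e)\in\{0,1\}$.
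Thus each weight of $G$ is a nonempty sum of weights of $\tG$.
Since the conclusion of Proposition \ref{walls} is symmetric, each weight of $\tG$ is also a nonempty sum of weights of $G$.
By linear independence, all these sums have exactly one term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} in case {\rm(C)}]
By Lemmas \ref{weights} and \ref{same}, the pair $(G,\tG)$ is rigid.
Algebraically independent weights have distinct subset sums, so Proposition \ref{recon} applies.
\end{proof}

\appendix
\def\thesection{\Alph{section}}
\section{Appendix: Examples of Non-uniqueness}

We first show that Theorem \ref{main} needs an assumption on the weights.
The example is built from the triangle and the star, the classical pair with isomorphic line graphs.

\begin{Pro}\label{counter}
For every $p>1$ there are non-isomorphic connected hypergraphs on five vertices with $\RF(G)=\RF(\tG)$ for all $T>0$.
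\end{Pro}

\begin{proof}
Let $V':=\{1,2,3,4\}$ and $V:=V'\cup\{0\}$. For a family $\mathcal F$ of three pairs in $V'$ and for $M>3$, put
\[
p\varphi_{\mathcal F}:=f_V^p+M\sum_{e\subset V',\,\#e=3}f_e^p+\sum_{A\in\mathcal F}\theta_A,
\qquad\theta_A:=\sum_{A\subset e\subset V'}(-1)^{\#e}f_e^p .
\]
Then $\varphi_{\mathcal F}$ is the energy of a hypergraph with positive weights, whose two-element hyperedges form $\mathcal F$.
Let $G$ correspond to the triangle $\{12,13,23\}$ and $\tG$ to the star $\{12,13,14\}$. They are not isomorphic.

For $i,j\in V'$, replace $x_i$ and $x_j$ by their mean. Put $\delta:=|x_i-x_j|$ and $\omega:=f_{V'}(x)$.
Some triple $e\subset V'$ containing $i,j$ has $f_e(x)\geq\omega/2$, and $f_e$ decreases by at least $\delta/2$.
So $Mf_e^p$ decreases by at least $2^{-p}M\omega^{p-1}\delta$.
The rest of the first two terms is convex and symmetric in $i,j$, so it does not increase.
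The last term changes by $O(\omega^{p-1}\delta)$, uniformly in $M$.
For large $M$, the energy therefore does not increase.
This gives $(\eta_i-\eta_j)(x_i-x_j)\geq0$ for every subgradient $\eta$.
Hence $|x_i-x_j|$ is nonincreasing along solutions, and each closed cone defined by an order of $V'$ is invariant.

On such a cone, $\theta_A=0$ if some vertex lies between the two elements of $A$, since the terms with and without this vertex cancel.
Otherwise, as a function of the sorted values, $\theta_A$ depends only on the two consecutive positions occupied by $A$.
For both the triangle and the star, the sets of consecutive positions which occur are exactly
\[
\{12\},\qquad\{34\},\qquad\{12,23\},\qquad\{23,34\}.
\]
So each cone of one hypergraph is carried, by a permutation of $V'$, to a cone of the other with the same energy.
After this permutation, solutions $x,\tx$ with the same initial state and control stay in one cone on which the energies agree.
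Adding their subgradient inequalities, we get $\frac{d}{dt}\|x-\tx\|^2\leq0$. Thus $x=\tx$, and the fluxes agree.
\end{proof}

\begin{Rem}\label{linear}
The last condition in (C) cannot be dropped.
Let $p=2$, and let $G$ be a complete usual graph with $N\geq4$, algebraically independent weights and Laplacian $L$.
By the Cayley transform, there is a rational orthogonal matrix $Q$, close to the identity but different from it, which fixes $\one_0$ and $\one$.
Then $QLQ^{-1}$ is the Laplacian of a complete graph $\tG$ with algebraically independent weights.
The map $x\mapsto Qx$ carries solutions to solutions and preserves the control and the flux, so $\RF(G)=\RF(\tG)$.
By the uniqueness in Lemma \ref{cyclic}, an isomorphism would have to equal $Q$, which is not a permutation matrix.
\end{Rem}

\begin{Rem}
In Theorem \ref{main}, the response family cannot be replaced by the map of the state $u=0$.
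Let $n\geq2$, $E=\{V\}$ and $\tilde E=\{V,\{1,2\}\}$, with $w(V)=\tilde w(V)$.
Starting from $u=0$, all uncontrolled vertices move together in both hypergraphs, and the fluxes agree.
\end{Rem}

\begin{Rem}
For $p=3$, Theorem \ref{one} fails with arbitrary weights.
Let $G=\tG$ be the complete bipartite graph with parts $\{0,4\}$ and $\{1,2,3\}$ and unit weights.
As long as $a>x_j>x_4$ for $j=1,2,3$, we have
\[
x_j'=(a-x_4)(a+x_4-2x_j),\qquad x_4'=\sum_{j=1}^3(x_j-x_4)^2,
\]
and the flux is $\sum_{j=1}^3(a-x_j)^2$.
The quantities $x_4$, $\sum_{j=1}^3x_j$ and $\sum_{j=1}^3x_j^2$ satisfy a closed system and determine the flux.
Hence states with different sets of values can produce the same flux for a short time.
We do not know whether Theorem \ref{all} holds for $p=3$.
\end{Rem}

\end{document}
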